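# When Does One More View Help? Monotonicity of Sensing Uncertainty under Average Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *integrated sensing and edge AI* (ISEA), a server classifies an object from the average of the features of $K$ sensors. For a Gaussian-mixture model with low-rank views, Chen, Letaief and Huang derived an exponential law for the sensing uncertainty at large $K$. They also observed that an added view can raise the uncertainty. We study when this happens, assuming positive semidefinite observation matrices known to the server. Suppose that the class centroids, the views and the noise covariance are independent, and that at least two of the three have rotation-invariant laws. We prove that the expected uncertainty is then convex in the squares of the nonnegative pooling weights. For exchangeable views it is therefore nonincreasing in $K$ from the first view onward, for every dimension, number of classes and noise level. One rotation-invariant ingredient is not enough, whichever it is. The law survives over-the-air computation with antenna selection but can fail with eigen-beamforming. For independent, uniformly random rank-$r$ projections of $\mathbb R^M$ with $r<M$, in white noise, we obtain two further sharp results. The first is the high-dimensional threshold on $K$ above which dropping views at random cannot help for any set of classes. The second is the diversity order of average pooling, $\min\{Kr/2,\,(Kr+M-1)/4\}$, against $Kr/2$ without pooling.

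## I. Introduction

Edge networks are expected to recognize objects by combining the observations of many sensors. A common architecture is the multi-view network [2], in which each sensor extracts a feature vector and a server classifies the pooled vector. Average pooling suits a wireless uplink because *over-the-air computation* (AirComp) forms the sum in the channel [3]. However, the server never sees the individual features, so it cannot recover the average of $K$ views from the average of $K+1$. The data-processing inequality therefore gives no assurance that an extra sensor helps.

Chen, Letaief and Huang [1] analyzed this system with each view modeled as a low-rank projection of a class centroid. They showed that a surrogate for the sensing uncertainty decays exponentially when $K\gg1$. Their Example 1 also shows the uncertainty rising between two and three rank-one views, which they call a *glitch*. They saw no glitch at rank two, and they suggested scheduling sensors when views are few. Failures of fusion with additional views have since been reported for learned encoders [4].

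The closest monotonicity theorems concern other quantities. The entropy of a normalized i.i.d. sum is nondecreasing in the number of terms [5], [6]. The risk of optimally tuned ridge regression with isotropic Gaussian data is nonincreasing in the sample size [7], but there the learner keeps every sample. In our problem the random sum is the *channel matrix*, and the quantity of interest is the entropy of a label. We know of no earlier finite-$K$ monotonicity theorem for pooled low-rank views. This leads to three questions.

1. **(Average Monotonicity)** Is the glitch only a fluctuation, or can one more view hurt on average?
2. **(Given Views)** Once the views are realized, when is it safe to pool all of them?
3. **(Value of a View)** By how much does each view reduce the expected uncertainty?

We use the model of [1] and work with the exact uncertainty rather than a surrogate. The findings are as follows.

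- **Monotonicity Law.** If at least two of the centroids, views and noise covariance are isotropic, and the three are independent, the expected uncertainty is convex in the squared pooling weights. For exchangeable views it never increases with $K$. This covers the synthetic sensing model of [1] at every rank and for any centroids. With only one isotropic ingredient, it can increase at every step up to any prescribed $K$.
- **Effect of the Channel.** The law holds for AirComp over Rayleigh fading with a fixed beam or antenna selection. It can fail for the eigen-beamformer of [1].
- **Safe View Sets.** We give an exact matrix criterion for a given view set to be at least as good as its random subsets for all classes. For uniformly random projections in white noise, the criterion has a sharp high-dimensional threshold, which is $Kr=4M$ when $r\ll M$. If the closest pair of classes is unique, individual glitches nevertheless recur with an explicit positive frequency at every rank $r<M$.
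- **View Diversity.** For the same views and noise, pooling loses no diversity while $Kr\le M-1$. Beyond that point, each view contributes half as much diversity as it would without pooling.

The main proof combines rotational averaging with two known tools: concavity of mutual information in the matrix signal-to-noise ratio (SNR) [8], [9], and a special case of a matrix concavity theorem of Hiai [10].

Section II gives the models. Sections III and IV treat Question 1 without and with channel distortion. Sections V and VI treat Questions 2 and 3. Proofs are in the Appendix.

## II. System, Models, and Metrics

### A. Multi-View Sensing Model

The label $\ell$ is uniform over $L\ge2$ classes with distinct centroids $\mu_1,\dots,\mu_L\in\mathbb R^M$. Sensor $k$ obtains the feature
$$
f_k=P_k\mu_\ell+w_k ,
$$
where the $w_k$ are independent $\mathcal N(0,C)$ vectors and $C\succ0$. Each *view* $P_k$ is a symmetric positive semidefinite matrix.

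The model has three ingredients: the centroids, the sequence of views, and $C$. Each may be fixed or random. They are mutually independent, and the server knows their values.

An ingredient is *isotropic* if its law is unchanged by every orthogonal matrix $O$. Here $O$ acts by $\mu_\ell\mapsto O\mu_\ell$ for all $\ell$, by $P_k\mapsto OP_kO^\top$ for all $k$, or by $C\mapsto OCO^\top$. White noise $C=\sigma^2I$ is isotropic, as are i.i.d. $\mathcal N(0,I)$ centroids.

*Haar views of rank $r$* are projections onto independent, uniformly random $r$-dimensional subspaces, with $1\le r<M$. They are isotropic and satisfy $\mathsf E P_k=pI$, where $p=r/M$. The synthetic experiments of [1] use Haar views and white noise.

### B. Pooling and Multi-Access Models

*1) Pooling.* Up to scale, every nonzero combination of the features with nonnegative weights has the form
$$
\sum_k\sqrt{t_k}\,f_k=B_t\mu_\ell+w,\qquad B_t=\sum_k\sqrt{t_k}\,P_k,\qquad w\sim\mathcal N(0,C),
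$$
where $t$ is a probability vector. We call $t$ the vector of *shares*. Average pooling has $t_k=1/K$. Scheduling a subset $A$ gives share $1/|A|$ to each of its members. We write $S_K=P_1+\dots+P_K$.

*2) AirComp.* The server has $N$ antennas and knows the channels $h_k$. These are i.i.d. $\mathcal{CN}(0,I_N)$ and independent of the sensing model. The sensors invert their channels for a unit-norm receive beam $v$. By [1, Sec. IV], the result is average pooling with $C$ replaced by
$$
C+\frac{b}{\zeta_K}I,\qquad \zeta_K=K\min_{k\le K}|v^Hh_k|^2,\qquad b=\frac{\nu^2}{2\gamma}. \tag{1}
$$
The symbol variance $\nu^2$ and the transmit SNR $\gamma$ are fixed constants.

### C. End-to-End Performance Metric

For given centroids and $\Gamma\succeq0$, let $\mathcal H(\Gamma)$ be the conditional entropy, in nats, of $\ell$ given $\Gamma^{1/2}\mu_\ell+z$, where $z\sim\mathcal N(0,I)$. By sufficiency, any observation $R\mu_\ell+z$ leaves uncertainty $\mathcal H(R^\top R)$. The *sensing uncertainties* of weighted and average pooling are thus
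$$
H(t)=\mathcal H(B_tC^{-1}B_t),\qquad H_K=\mathcal H(S_KC^{-1}S_K/K).
$$
Their expectations over the three ingredients are denoted $\bar H(t)$ and $\bar H_K$.

The discrimination gain of two classes is $G_{\ell\ell'}=(\mu_\ell-\mu_{\ell'})^\top\Gamma(\mu_\ell-\mu_{\ell'})$. When $L=2$, the uncertainty is a function $\varphi(G)$ of this gain.

**Lemma 1 (Standard Properties).**

(a) $\mathcal H$ is continuous and convex on the positive semidefinite cone [8], [9].

(b) If $\Delta\succeq0$, then $\mathcal H(\Gamma+\Delta)\le\mathcal H(\Gamma)$. The inequality is strict if $\Delta(\mu_1-\mu_2)\ne0$.

(c) For any pair $\{i,j\}$ of classes, with the sum taken over unordered pairs,
$$
0\le \mathcal H(\Gamma)-\frac2L\varphi(G_{ij})\le\frac2L\sum_{\{\ell,\ell'\}\ne\{i,j\}}e^{-G_{\ell\ell'}/8}.
$$

(d) We have $\varphi(G)\le e^{-G/8}$. As $G\to0$, $\varphi(G)=\log2-G/8+G^2/64+O(G^3)$. As $G\to\infty$, $\varphi(G)\sim c\,G^{-1/2}e^{-G/8}$ for a constant $c>0$.

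*Proof.* See Appendix A.

## III. Monotonicity without Channel Distortion

A direct use of Jensen's inequality would require the gain matrix of $K+1$ views to dominate the mean gain matrix after one view is deleted. Section V shows that this often fails. We instead reduce the uncertainty to a function of eigenvalues and compare these after sorting. The hypothesis is the following.

**Condition (I).** At least two of the three ingredients are isotropic.

### A. Spectral Form of the Expected Uncertainty

Let $q(t)\in\mathbb R_+^M$ list the squared eigenvalues of $B_t$ in increasing order.

**Lemma 2 (Spectral Form).** Under Condition (I), $\bar H(t)=\mathsf E\,F(q(t))$. The function $F:\mathbb R_+^M\to[0,\log L]$ is symmetric, convex and strictly decreasing in each coordinate. It does not depend on $K$ or $t$.

*Proof.* See Appendix B.

### B. Concavity of the Lower Spectrum

**Lemma 3.** For any positive semidefinite views and every $j\le M$, the sum $q_1(t)+\dots+q_j(t)$ is concave in $t$.

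*Proof.* See Appendix C.

Lemma 3 is a commutative case of Hiai's concavity results for anti-norms [10], which extend trace inequalities of Epstein and of Carlen and Lieb. We include a direct proof and claim no novelty for it.

### C. Main Result

**Main Result 1 (Monotonicity Law).** Assume Condition (I).

(a) For every $K$, the function $\bar H(t)$ is convex in the shares $t$.

(b) If the views are also exchangeable, for example i.i.d., then
$$
\boxed{\ \bar H_1\ge\bar H_2\ge\bar H_3\ge\cdots\ }
$$
All these inequalities are strict if $\Pr(P_1P_2\neq0)>0$.

*Proof.* See Appendix D.

For Haar views in white noise, every additional view thus strictly helps on average, whatever the centroids and the rank. With isotropic centroids and white noise, monotonicity holds for *every* i.i.d. law of views.

**Remark 1 (Scheduling).** Under Condition (I) with exchangeable views, $\bar H(t)$ is symmetric and convex, so equal shares minimize it. No schedule chosen independently of the realized model then beats pooling all views. Part (a) also applies to arbitrary *fixed* views when the centroids and noise are isotropic. In that case, choosing the best nonnegative weights from the views alone is a convex program in $t$.

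### D. Sharpness of the Hypothesis

**Proposition 1 (One Isotropic Ingredient Is Not Enough).** Choose any one of the three ingredients and any $K_0\ge2$. There is a model with $M=L=2$ and i.i.d. rank-one projections in which that ingredient is isotropic and
$$
\bar H_1<\bar H_2<\dots<\bar H_{K_0}.
$$

*Proof.* See Appendix E.

In particular, colored noise can reverse the law even for Haar views.

**Remark 2 (Accuracy).** For two classes, the minimum error probability is $Q(\sqrt G/2)$, where $Q$ is the Gaussian tail function. It is convex and strictly decreasing in $G$, so the proof of Main Result 1 applies to it unchanged.

For many classes, accuracy need not be monotone under Condition (I). Take $M=L$, $C=I$ and $\mu_\ell=\sqrt{3\log L}\,e_\ell$. Let each view independently be $I$ with probability $\alpha\in(0,1)$ and $0$ otherwise. The largest of $L-1$ independent standard Gaussians is asymptotic to $\sqrt{2\log L}$. Hence the accuracy at $\Gamma=gI$ tends to one for $g>2/3$ and to zero for $g<2/3$. One view gives $g\in\{0,1\}$, and two views give $g\in\{0,\frac12,2\}$. As $L\to\infty$, the expected accuracy therefore falls from $\alpha$ to $\alpha^2$, although $\bar H_2<\bar H_1$.

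## IV. Monotonicity with Channel Distortion

With AirComp, a new sensor can also become the weakest link. Let $\bar H_K^{\rm air}$ be the uncertainty averaged over the model and the fading.

**Corollary 1 (Beam Selection).** Assume Condition (I) and exchangeable views. Let $v$ maximize $\min_k|v^Hh_k|$ over a fixed set of $n\ge1$ orthonormal beams. Then $\bar H^{\rm air}_K$ is nonincreasing in $K$ at every transmit SNR. It is strictly decreasing if $\Pr(P_1P_2\ne0)>0$.

*Proof.* For each beam, $K\min_k|v^Hh_k|^2$ is exponential with mean one, and different beams give independent values. So $\zeta_K$ is the maximum of $n$ independent unit exponentials, and its law does not depend on $K$. The covariance (1) is independent of the centroids and views, and it is isotropic if $C$ is. Main Result 1 applies with this covariance. ∎

The corollary includes single-antenna reception and antenna selection. The beam used in [1] is instead the principal left singular vector of $[h_1,\dots,h_K]$.

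**Proposition 2 (Eigen-Beamforming).** Consider this beam, two fixed classes, Haar views and white noise. If
$$
(1+p)\left(1+2/\sqrt N\right)<2,
$$
then $\bar H_2^{\rm air}>\bar H_1^{\rm air}$ at all sufficiently small transmit SNRs.

*Proof.* See Appendix F.

For $p=1/5$, the condition holds whenever $N\ge10$.

## V. Pool All the Given Views?

### A. An Exact Criterion and Its Threshold

Fix $C$ and $K\ge2$ views, with no isotropy assumed. Call the view set *safe* if the following holds for every set of centroids and every $1\le m<K$: averaging a uniformly random $m$-subset of the views gives expected uncertainty at least $H_K$.

**Lemma 4 (Safety Criterion).** A view set is safe if and only if
$$
X:=\sum_{k\ne l}P_kC^{-1}P_l\succeq0 .
$$
For projections in white noise, this says that $S_K$ has no eigenvalue in $(0,1)$.

*Proof.* See Appendix G.

**Main Result 2 (Safety Threshold).** Consider Haar views in white noise, and let $M\to\infty$.

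(a) Suppose $r/M\to p\in(0,1)$ and $K\ge2$ is fixed. The probability that the view set is safe tends to one if $K>K^\star(p)$ and to zero if $K<K^\star(p)$, where
$$
\boxed{\ K^\star(p)=1+\frac{\left(1+\sqrt{1-p}\right)^2}{p}\ }
$$

(b) Suppose $r/M\to0$ and $Kr/M\to y\in(0,\infty)$. That probability tends to one if $y>4$ and to zero if $y<4$.

*Proof.* See Appendix G.

The threshold decreases with the rank, which gives a precise form to the intuition in [1] that richer views favor monotonicity. At the rank ratios $0.5$ and $0.7$ used there, safety begins at $K=7$ and $K=5$ in the limit. Low-rank views span the feature space once $Kr\ge M$, but safety requires four times as many.

### B. Frequency of Glitches

Safety concerns a randomly chosen subset. A particular new view can still hurt, however large $K$ is.

**Proposition 3 (Glitches Persist).** Consider Haar views, white noise, and fixed centroids with a unique closest pair. Almost surely,
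$$
\lim_{n\to\infty}\frac{\#\{K\le n:\ H_{K+1}>H_K\}}{n}=\Pr\left(a<\frac p2\right),\qquad a\sim\mathrm{Beta}\left(\frac r2,\frac{M-r}2\right).
$$

*Proof.* See Appendix H.

For $M=5$, the dimension in Example 1 of [1], this frequency is about $0.459$ at rank one and $0.284$ at rank two. For rank one and $M\to\infty$, it tends to $\Pr(\chi_1^2<1/2)\approx0.52$. Most additions then raise the uncertainty, although each lowers its expectation.

## VI. How Much Is a View Worth?

Consider Haar views, $C=\sigma^2I$ and fixed centroids. Put $\rho=\min_{\ell\ne\ell'}\|\mu_\ell-\mu_{\ell'}\|^2/\sigma^2$. Let $J(x)=\sup_\theta\{\theta x-\log\mathsf E e^{\theta a}\}$, with $a$ as in Proposition 3.

**Main Result 3 (View Diversity and Decay Rate).**

(a) For every $K$,
$$
\boxed{\ \lim_{\sigma\to0}\frac{\log\bar H_K}{\log\sigma^2}=\min\left\{\frac{Kr}2,\ \frac{Kr+M-1}4\right\}\ }
$$
If the server receives $f_1,\dots,f_K$ separately, the limit is $Kr/2$.

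(b) For every $\sigma>0$,
$$
\lim_{K\to\infty}-\frac1K\log\bar H_K=\min_{0\le x\le1}\left\{\frac{\rho x^2}{8}+J(x)\right\}.
$$

*Proof.* See Appendix I.

The loss in (a) comes from cancellation. If a projection shrinks a unit class difference to a small length $u$, the image has only the component $u^2$ along that difference. The rest is transverse, and the transverse parts of different views can cancel in the sum.

For comparison with (b), Lemma 1 and the limit $S_K/K\to pI$ show that $H_K$ itself has exponent $\rho p^2/8$ almost surely. The exponent in (b) is strictly smaller, because $J(p)=J'(p)=0$. Replacing $S_K/K$ by its mean, as in [1], therefore describes typical views and not the expected uncertainty.

## VII. Conclusion

Average pooling obeys a monotonicity law even though it discards the individual features. For exchangeable views, any two isotropic ingredients guarantee the law, and no single one does. The law follows from convexity in the squared weights, and it is compatible with frequent glitches along individual sequences of views.

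We have not settled whether the expected *accuracy* is monotone for Haar views in white noise with more than two classes. Nor have we settled whether Corollary 1 extends to the max-min optimal receive beam.

## Appendix

### A. Proof of Lemma 1

Part (a) is the concavity of $\Gamma\mapsto I(\mu_\ell;\Gamma^{1/2}\mu_\ell+z)$ proved in [8], [9].

For (b), an observation with gain matrix $\Gamma+\Delta$ is equivalent to two conditionally independent observations with gain matrices $\Gamma$ and $\Delta$. The first leaves every class with positive posterior probability. If $\Delta(\mu_1-\mu_2)\ne0$, the second has different laws under classes 1 and 2, so it carries positive conditional information.

For (c), let $D$ be the label obtained by merging classes $i$ and $j$, and let $Y$ be the observation. The chain rule gives $\mathcal H=H(D|Y)+\frac2L\varphi(G_{ij})$. We bound the first term by the usual Bhattacharyya estimate (cf. [11]). Since $\log(1+x)\le\sqrt x$, every probability vector $\pi$ satisfies
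$$
-\sum_d\pi_d\log\pi_d\le\sum_{d\ne d'}\sqrt{\pi_d\pi_{d'}}.
$$
Apply this to the posterior of $D$, and split the merged class using $\sqrt{x+y}\le\sqrt x+\sqrt y$. The identity $\mathsf E\sqrt{\Pr(\ell|Y)\Pr(\ell'|Y)}=e^{-G_{\ell\ell'}/8}/L$ then gives (c). The same estimate for two unmerged classes gives $\varphi(G)\le e^{-G/8}$.

Finally, $\varphi(G)=\mathsf E\log(1+e^{-\Lambda})$ with $\Lambda\sim\mathcal N(G/2,G)$. The expansion at zero follows from $\log(1+e^{-x})=\log2-x/2+x^2/8-x^4/192+O(x^6)$. Also,
$$
\varphi(G)=\frac{e^{-G/8}}{\sqrt{2\pi G}}\int e^{x/2-x^2/(2G)}\log(1+e^{-x})\,dx ,
$$
and the integral increases to a finite positive limit as $G\to\infty$. ∎

### B. Proof of Lemma 2

Rotating all three ingredients by the same matrix does not change $H(t)$. Now rotate the centroids, views and covariance by independent Haar orthogonal matrices $O_1,O_2,O_3$.

Choose an ingredient such that the other two are isotropic, and apply the inverse of its rotation to all three. The resulting triple has the original joint law. The three independent rotations therefore do not change $\bar H(t)$.

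Apply $O_2^\top$ to all three instead. The views are then unrotated, while the centroids and covariance are rotated by the independent Haar matrices $O=O_2^\top O_1$ and $U=O_2^\top O_3$. With $\mathcal H$ defined by the original centroids, this gives
$$
\bar H(t)=\mathsf E\,\mathcal H(O^\top RR^\top O),\qquad R=B_tUC^{-1/2}.
$$
The matrices $RR^\top$ and $R^\top R=C^{-1/2}U^\top B_t^2UC^{-1/2}$ are orthogonally similar. Since $O$ is Haar and independent of everything else, we may replace the first by the second. Next absorb the eigenvectors of $B_t$ into $U$. By independence of the ingredients, $\bar H(t)=\mathsf E F(q(t))$, where
$$
F(q)=\mathsf E\,\mathcal H\left(O^\top C^{-1/2}U^\top\mathrm{diag}(q)\,UC^{-1/2}O\right)
$$
and the expectation is over $O$, $U$, $C$ and the centroids.

Permutations can be absorbed into $U$, so $F$ is symmetric. The argument of $\mathcal H$ is linear in $q$, so $F$ is convex by Lemma 1(a). Increasing $q_i$ adds a positive multiple of $O^\top uu^\top O$, where $u=C^{-1/2}U^\top e_i\ne0$. Almost surely $u^\top O(\mu_1-\mu_2)\ne0$, so $F$ strictly decreases by Lemma 1(b). ∎

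### C. Proof of Lemma 3

Let $V$ be an $M\times j$ matrix with orthonormal columns. By Cauchy interlacing, the $i$th smallest eigenvalue of $V^\top B_tV$ is at least the $i$th smallest eigenvalue of $B_t$, which is nonnegative. Equality holds for all $i\le j$ when $V$ consists of the lowest eigenvectors. With $A_k=V^\top P_kV$, it follows that
$$
\sum_{i\le j}q_i(t)=\min_V\mathrm{Tr}\left[(V^\top B_tV)^2\right]=\min_V\sum_{k,l}\sqrt{t_kt_l}\ \mathrm{Tr}(A_kA_l).
$$
Each trace is nonnegative because $A_k,A_l\succeq0$. Each $\sqrt{t_kt_l}$ is concave in $t$. A minimum of concave functions is concave. ∎

### D. Proof of Main Result 1

*1) Convexity.* Fix the views, and let $t=\sum_m\alpha_mt^{(m)}$ be a convex combination. Put $x=q(t)$ and $y=\sum_m\alpha_mq(t^{(m)})$. Both vectors are sorted increasingly. Lemma 3 gives $\sum_{i\le j}x_i\ge\sum_{i\le j}y_i$ for every $j$.

Choose $\tau\ge0$ so that the vector $z_i=\min\{x_i,\tau\}$ has the same total as $y$. Let $E_j=\sum_{i\le j}(z_i-y_i)$, and let $j_0$ be the number of indices with $x_i\le\tau$. Then $E_j\ge0$ for $0\le j\le j_0$. Beyond $j_0$, the increments $\tau-y_j$ are nonincreasing and $E_M=0$, so $E_j\ge0$ there too.

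Thus $y$ majorizes $z$, and so $z$ is a convex combination of permutations of $y$ [12]. Since also $z\le x$, Lemma 2 yields
$$
F(x)\le F(z)\le F(y)\le\sum_m\alpha_mF(q(t^{(m)})). \tag{2}
$$
The first inequality is strict if $\sum_ix_i>\sum_iy_i$. Averaging over the views proves (a).

*2) Monotonicity.* Take $K+1$ views. Let $t^{(m)}$ give share $0$ to view $m$ and $1/K$ to every other view. The mean of these $K+1$ vectors is the uniform vector. Exchangeability gives $\bar H(t^{(m)})=\bar H_K$, so (a) implies $\bar H_{K+1}\le\bar H_K$.

For this convex combination, expanding $\mathrm{Tr}\,B_t^2$ gives
$$
\sum_ix_i-\sum_iy_i=\frac1{K(K+1)}\sum_{k\ne l}\mathrm{Tr}(P_kP_l).
$$
This is positive whenever $P_1P_2\ne0$, and then (2) is strict. ∎

### E. Proof of Proposition 1

Let $P_k$ project onto $(\cos\theta_k,\sin\theta_k)$, and let the centroids be $\pm\delta/2$. Let $u$ be uniform on the unit circle. For parameters $s,\varepsilon>0$, consider the following three models.

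| Isotropic ingredient | $\theta_k$ | $\delta$ | $C^{-1}$ | $\xi_k$ | $W$ |
|---|---|---|---|---|---|
| Views | uniform | $se_2$ | $\mathrm{diag}(1,\varepsilon)$ | $\sin\theta_k\cos\theta_k$ | $1$ |
| Noise | $\varepsilon\xi_k$ | $(s/\varepsilon)e_2$ | $I$ | fair sign | $1$ |
| Centroids | $\varepsilon\xi_k$ | $su$ | $\mathrm{diag}(\varepsilon,\varepsilon^{-2})$ | fair sign | $u_1^2$ |

The diagonal entries of $S_K$ are $\sum_k\cos^2\theta_k$ and $\sum_k\sin^2\theta_k$. Its off-diagonal entry is $\sum_k\sin\theta_k\cos\theta_k$. In each model, therefore,
$$
\lim_{\varepsilon\to0}\frac{\delta^\top S_KC^{-1}S_K\delta}{K}=s^2WT_K^2,\qquad T_K=\frac1{\sqrt K}\sum_{k\le K}\xi_k .
$$
The $\xi_k$ are i.i.d., bounded, symmetric and independent of $W$. Their second and fourth moments $(m_2,m_4)$ are $(1/8,3/128)$ in the first model and $(1,1)$ in the others. In every case $m_4<3m_2^2$. By Lemma 1(d), uniformly over $K\le K_0$,
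$$
\mathsf E\varphi(s^2WT_K^2)=\log2-\frac{s^2m_2\mathsf EW}{8}+\frac{s^4\mathsf EW^2}{64}\left(3m_2^2-\frac{3m_2^2-m_4}{K}\right)+O(s^6).
$$
For small $s$, this is strictly increasing over $K\le K_0$. Fix such an $s$. By bounded convergence, these finitely many strict inequalities persist for small $\varepsilon>0$. ∎

### F. Proof of Proposition 2

Put $\delta=\mu_1-\mu_2$. By (1), the gain is
$$
G=\frac{\|S_K\delta\|^2}{K}\cdot\frac{\zeta_K}{\sigma^2\zeta_K+b}.
$$
Lemma 1 gives $0\le\log2-\varphi(G)\le G/8$, with $\log2-\varphi(G)\sim G/8$ at zero. Also $\mathsf ES_K^2/K=p(1+(K-1)p)I$. Dominated convergence yields
$$
\lim_{b\to\infty}b\left(\log2-\bar H_K^{\rm air}\right)=\frac{p\|\delta\|^2}{8}\,(1+(K-1)p)\,\mathsf E\zeta_K. \tag{3}
$$

For one sensor, $\mathsf E\zeta_1=N$. For two sensors, let $\lambda$ and $u$ be the top eigenvalue and unit eigenvector of the Gram matrix $Z$ of $h_1,h_2$. Then $|v^Hh_k|^2=\lambda|u_k|^2$. By unitary invariance, $|u_1|^2$ is uniform on $[0,1]$ and independent of $\lambda$. Hence $\mathsf E\min_k|u_k|^2=1/4$ and $\mathsf E\zeta_2=\mathsf E\lambda/2$.

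Since $\mathsf E\|Z-NI\|_F^2=4N$, we have $\mathsf E\lambda\le N+2\sqrt N$. Under the stated condition, (3) is therefore strictly smaller for $K=2$ than for $K=1$. ∎

### G. Proofs of Lemma 4 and Main Result 2

*1) The criterion.* Let $\Gamma$ be the gain matrix of all $K$ views, and let $\Gamma_A$ be that of a uniformly random $m$-subset $A$. Counting single indices and ordered pairs gives
$$
\mathsf E\Gamma_A=\frac1K\sum_kP_kC^{-1}P_k+\frac{m-1}{K(K-1)}X=\Gamma-\frac{K-m}{K(K-1)}X .
$$
If $X\succeq0$, Lemma 1 gives $\mathsf E\mathcal H(\Gamma_A)\ge\mathcal H(\mathsf E\Gamma_A)\ge\mathcal H(\Gamma)$.

Otherwise, choose $\delta$ with $\delta^\top X\delta<0$, and take two classes with difference $s\delta$. By Lemma 1(d),
$$
\mathsf E\mathcal H(\Gamma_A)-\mathcal H(\Gamma)=\frac{s^2(K-m)}{8K(K-1)}\,\delta^\top X\delta+O(s^4),
$$
which is negative for small $s$. For projections in white noise, $\sigma^2X=S_K^2-S_K$. This proves Lemma 4.

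*2) Proportional rank.* By asymptotic freeness [13], the empirical spectral law of $S_K$ converges in probability to the law of a sum of $K$ free projections of trace $p$. This is the free binomial law [14]. It has atoms of mass $(1-Kp)_+$ at $0$ and $(1-K(1-p))_+$ at $K$. Its remaining mass has a positive density on $(x_-,x_+)$, where
$$
x_\pm(p)=\left(\sqrt{(K-1)p}\pm\sqrt{1-p}\right)^2 .
$$
If $K<K^\star(p)$, then $x_-<1$. So $S_K$ has an eigenvalue in $(0,1)$ with probability tending to one.

If $K>K^\star(p)$, we must exclude outlying eigenvalues. Realize $P_k$ as the projection onto the top $r$ eigenvectors of $Z_k$, where the $Z_k$ are independent normalized matrices from the Gaussian orthogonal ensemble. Choose $p'<p''<p$ with $K>K^\star(p')$. Choose a continuous $f:\mathbb R\to[0,1]$ that equals one on the upper $p'$-tail of the semicircle law and vanishes below its upper $p''$-tail. By the semicircle law, $f(Z_k)\preceq P_k$ for all $k$ with probability tending to one.

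Schultz's theorem [15] states that the operator norm of any polynomial in the $Z_k$ converges almost surely to its norm in free semicircular variables $s_k$. By polynomial approximation, this applies to $KI-\sum_kf(Z_k)$. Hence $\lambda_{\min}(\sum_kf(Z_k))$ converges to the bottom of the spectrum of $\sum_kf(s_k)$.

The latter operator dominates a sum of $K$ free projections of trace $p'$. Since $K>K^\star(p')>1/p'$, that sum has no atom at zero, and $x_-(p')>1$. Thus $\lambda_{\min}(S_K)>1$ with probability tending to one.

*3) Low rank.* Write $P_k=Y_k(Y_k^\top Y_k)^{-1}Y_k^\top$, with independent standard Gaussian $M\times r$ matrices $Y_k$. For $n\ge n'$, all singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+u$ of $\sqrt n$, except with probability at most $2e^{-u^2/2}$ [16].

Take $u=M^{1/4}$ and apply a union bound over the $K=O(M)$ views. With $Y=[Y_1,\dots,Y_K]$, we obtain, with probability tending to one,
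$$
(1-o(1))\,YY^\top/M\preceq S_K\preceq(1+o(1))\,YY^\top/M .
$$
If $y>4$, the same singular-value bound applied to $Y$ gives $\lambda_{\min}(S_K)\ge(\sqrt y-1)^2-o(1)>1$. If $y<4$, the Marchenko–Pastur limit of $YY^\top/M$ has positive density just above $(\sqrt y-1)^2<1$. So $S_K$ has an eigenvalue in $(0,1)$. Lemma 4 completes the proof. ∎

### H. Proof of Proposition 3

Let $e$ be the unit direction of the closest pair, and let $\rho$ be as in Section VI. The gain of this pair is $G_K=\rho\|S_Ke\|^2/K$. The variables $a_k=e^\top P_ke$ are i.i.d. with the stated beta law.

Almost surely $S_K/K\to pI$. Hence $G_K/K\to\rho p^2$, and every other pair has a strictly larger limit. Lemma 1(c) and (d) give $H_K\sim\frac2L\varphi(G_K)$. Furthermore,
$$
\frac{G_{K+1}-G_K}{\rho}=\frac{2\langle S_Ke,P_{K+1}e\rangle+a_{K+1}}{K+1}-\frac{\|S_Ke\|^2}{K(K+1)}=2pa_{K+1}-p^2+o(1).
$$
Using Lemma 1(d) again,
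$$
\log\frac{H_{K+1}}{H_K}=\frac{\rho p}{4}\left(\frac p2-a_{K+1}\right)+o(1)\quad\text{almost surely}.
$$
Apply the strong law of large numbers to the events $\{a_k<p/2\pm\eta\}$, and let $\eta\to0$ along a sequence. The beta law has no atoms, so the claim follows. ∎

### I. Proof of Main Result 3

Fix a unit vector $e$ and put $m=M-1$. Write $P_ke=a_ke+v_k$ with $v_k\perp e$. Then $\|v_k\|^2=a_k(1-a_k)$. Given $a_k$, the direction of $v_k$ is uniform in $e^\perp\cong\mathbb R^m$. Also,
$$
\|S_Ke\|^2=\Big(\sum_ka_k\Big)^2+\Big\|\sum_kv_k\Big\|^2. \tag{4}
$$
By isotropy, a class pair with difference $\delta$ has gain distributed as $\|\delta\|^2\|S_Ke\|^2/(K\sigma^2)$.

*1) A small-ball estimate.* Let $d$ be the minimum in part (a). We show that
$$
\psi(\varepsilon):=\Pr(\|S_Ke\|\le\varepsilon)=\varepsilon^{2d+o(1)}\qquad(\varepsilon\to0). \tag{5}
$$
Constants may depend on $K$, $M$ and $r$. All events in this step are intersected with $\{a_k\le1/4\text{ for all }k\}$. By (4), this loses nothing when $\varepsilon\le1/4$.

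On $\{a_k\le1/4\}$, we have $a_k\asymp\|v_k\|^2$, and $\|v_k\|$ has density comparable to $u^{r-1}$ at $u$. So $v_k$ has density comparable to $\|v\|^{r-m}$ near zero. Note that $r\le m$.

For the upper bound, (4) forces $\max_k\|v_k\|\le\sqrt\varepsilon$ and $\|\sum_kv_k\|\le\varepsilon$. The event $\max_k\|v_k\|\le\varepsilon$ has probability $O(\varepsilon^{Kr})$.

Otherwise, the largest norm lies in $(u,2u]$ for one of $O(\log(1/\varepsilon))$ dyadic values $u\in[\varepsilon,\sqrt\varepsilon]$. Fix the index of the largest vector. The other $K-1$ vectors have norm at most $2u$ with probability $O(u^{(K-1)r})$. Given them, the largest must lie in a ball of radius $\varepsilon$, at points where its density is $O(u^{r-m})$. This scale contributes
$$
O\left(u^{Kr-m}\varepsilon^m\right)=O\left(\max\{\varepsilon^{Kr},\varepsilon^{(Kr+m)/2}\}\right)=O(\varepsilon^{2d}).
$$

For the lower bound, each of the following events implies $\|S_Ke\|=O(\varepsilon)$.

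- All $\|v_k\|\le\varepsilon$. This has probability $\Omega(\varepsilon^{Kr})$.
- We have $\|v_k\|\le\sqrt\varepsilon$ for $k<K$, and $v_K$ lies within $\varepsilon$ of $-\sum_{k<K}v_k$. The density of $v_K$ there is $\Omega(\varepsilon^{(r-m)/2})$. The probability is therefore $\Omega(\varepsilon^{(K-1)r/2+(r-m)/2+m})=\Omega(\varepsilon^{(Kr+m)/2})$.

This proves (5).

*2) Diversity.* By Lemma 1(b)–(d), there are constants $c_1,c_2,c_3>0$ such that, for every $\eta\in(0,1)$,
$$
c_1\psi(\sigma)\le\bar H_K\le c_2\left[\psi(\sigma^{1-\eta})+e^{-c_3\sigma^{-2\eta}}\right].
$$
Letting $\sigma\to0$ and then $\eta\to0$ gives the limit $d$.

With separate features, the gain matrix is $S_K/\sigma^2$. The same argument applies with $\psi(\varepsilon)$ replaced by $\Pr(\sum_ka_k\le\varepsilon^2)\asymp\varepsilon^{Kr}$. It gives the limit $Kr/2$.

*3) Decay rate.* Now fix $\sigma$, and put $\bar a=K^{-1}\sum_ka_k$. By (4) and Lemma 1(c)–(d),
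$$
\bar H_K\le(L-1)\,\mathsf Ee^{-K\rho\bar a^2/8}.
$$
Given the $a_k$, the $v_k$ are independent and centered, with $\|v_k\|^2\le1/4$. By Markov's inequality, $\|\sum_kv_k\|^2\le K$ with conditional probability at least $3/4$. On that event, taking $e$ along a closest pair, the gain of that pair is at most $K\rho\bar a^2+\rho$. Lemma 1 then gives, for some $c_4>0$ independent of $K$,
$$
\bar H_K\ge c_4K^{-1/2}\,\mathsf Ee^{-K\rho\bar a^2/8}.
$$
Cramér's theorem and Varadhan's lemma [17], applied to the bounded variables $a_k$, give (b). ∎
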